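\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\Aff}{Aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}

\title{No Welfare Ties Between Nash Outcomes\\ of Generic Finite Games with Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that in every finite extensive form with perfect recall, for all
terminal payoffs outside a lower-dimensional set, at most one player is
indifferent between any two distinct Nash equilibrium outcomes. Mixed
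strategies, chance moves, and any number of players are allowed, and a
three-player example shows that one player can be indifferent robustly.
Consequently, each fixed continuous welfare criterion that is strictly
increasing in at least two players' payoffs generically ranks all equilibrium
outcomes strictly. Moreover, on-path behavior is generically a rational
function of the payoffs and of utilitarian welfare. We also treat mediated
play. In generic finite normal-form games, distinct correlated equilibria on
the equilibrium Pareto frontier have distinct payoff vectors, and the
welfare-maximizing one is unique. The same holds for incentive-compatible
mechanisms with finitely many types and decisions and a full-support prior.
Finally, a residual set of \(C^r\) games on cubes have a unique
welfare-maximizing coarse correlated equilibrium.
\end{abstract}

\section{Intuition}\label{sec:intuition}

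Fix a finite game tree, and let an equilibrium \(b(u)\) in behavior strategies
vary smoothly with the terminal payoffs \(u\). Write \(c_k(u)\) for player
\(k\)'s equilibrium payoff. Let \(\partial_{i,x}\) be the derivative in the
direction that pays player \(i\) a unit bonus whenever play passes through the
node \(x\). Suppose that \(x\) is reached and that someone other than \(i\)
moves there. If the action \(a\) leads from \(x\) to \(xa\), an envelope
calculation gives
\[
\partial_{i,xa}\,c_k=b_a\,\partial_{i,x}\,c_k .
\]
Like Roy's identity, this expresses behavior as a ratio of derivatives of a
value function. Two equilibria that tie throughout an open set of games have
the same derivatives. They therefore prescribe the same behavior wherever the
denominator is nonzero.

The difficulty is that the denominator can vanish identically. In a mixed
equilibrium, opponents may respond to a bonus until its recipient is back at
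the value of an outside option. Our main step shows that if a bonus robustly
leaves its recipient's payoff unchanged, then it generically changes the payoff
of every other player. The possible Jacobians of the equilibrium conditions
form a space spanned by matrices of rank one. A theorem of
Lov\'asz~\cite{lovasz} therefore converts a bonus that leaves two payoffs
unchanged into a block of zeros. Perfect recall then lets us exchange that
block for one large enough to make the Jacobian singular, which Sard's theorem
excludes.

The question comes from Nehzati~\cite{nehzati}, who proves that distinct pure
equilibria of typical \(C^2\) games with open strategy sets have distinct
welfare. That proof moves payoff levels and first-order conditions
independently at two profiles. Terminal payoffs in a tree do not offer this
freedom. Indeed, the conclusion of~\cite{nehzati} for welfare weights
concentrated on one player fails in trees (Appendix~\ref{app:examples}).
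Generic finiteness is classical, both for equilibria of normal
forms~\cite{wilson,harsanyi} and for equilibrium outcomes of extensive
forms~\cite{krepswilson,govindanwilson}, and we use semialgebraic methods as
in~\cite{blumezame}. For game forms in which payoffs are attached to an
arbitrary set of outcomes, finiteness can fail~\cite{govindanmclennan}. It can
fail with two players~\cite{klm}, although equilibrium payoffs are then
generically finite in number~\cite{mascolell}. Complete payoff ties are thus
robust once the tree structure is dropped.

Correlated equilibria and mechanisms usually form a continuum, so there we ask
about ties among the efficient ones. The standard fact that a linear program
with a generic objective has one solution does not apply, because the same
payoffs determine both objective and constraints. Earlier work studies
uniqueness of correlated equilibrium itself~\cite{viossat} and extremality of
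Nash equilibria among correlated equilibria~\cite{rsy}. We borrow
from~\cite{hartschmeidler,myerson97} the interpretation of incentive
multipliers as random deviations. We know of no earlier proof of the separation
results below, either for trees or for mediated play.

\section{Setup}\label{sec:setup}

Fix a finite extensive form with players \(1,\ldots,n\), where \(n\geq2\), root
\(o\), and terminal nodes \(Z\). Chance moves have fixed positive
probabilities. An information set \(I\) has an owner \(\iota(I)\) and an action
set \(A(I)\), and different information sets have disjoint action sets. We
assume \emph{perfect recall}: the sequence of the owner's earlier actions is
the same at all nodes of \(I\). The space of games is
\[
\U:=(\R^Z)^n .
\]

A behavior profile \(b\) gives each action \(a\) a probability \(b_a\) and
reaches each node \(x\) with a probability \(\pi_b(x)\). Its \emph{outcome} is
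the restriction of \(\pi_b\) to \(Z\). Expected payoffs are
\[
U_i(u,b):=\sum_{z\in Z}\pi_b(z)u_i(z),
\]
and utilitarian welfare is their sum. A \emph{Nash outcome} is the outcome of a
Nash equilibrium. By Kuhn's theorem~\cite{kuhn}, mixed and behavior strategies
give the same Nash outcomes.

A subset of a finite-dimensional space is \emph{negligible} if it lies in a
semialgebraic set of lower dimension. A property holds \emph{typically} if it
fails only on a negligible set. It then holds on an open dense set of full
measure. We use the following standard facts~\cite{bcr}. Sets defined by
quantified polynomial inequalities are semialgebraic. A semialgebraic set is
negligible unless it has an interior point, and it is finite if it is discrete.
Semialgebraic correspondences have semialgebraic selections, and semialgebraic
functions are \(C^1\) off a negligible set.

\paragraph{Subforms.}
Given a behavior profile, delete all nodes and actions that occur with
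probability zero. What remains is an extensive form with perfect recall, which
we call a \emph{subform}. The profile is completely mixed on it, and there are
finitely many subforms.

Fix one subform. Until further notice, nodes, actions, and information sets are
those of this subform. Let \(A\) be its set of actions, let \(B\) be its set of
completely mixed profiles, and put \(m:=\dim B\). We describe a tangent vector
\(\dot b\) at \(b\in B\) by its proportional changes \(v_a=\dot b_a/b_a\). The
tangent space is then
\[
T_b:=\Bigl\{v\in\R^A:\ \sum_{a\in A(I)}b_av_a=0\text{ for every }I\Bigr\}.
\]
For any \(v\in\R^A\), let \(v[x]\) be the sum of \(v_a\) over the actions on
the path to \(x\). Let \(v^i\) agree with \(v\) on player \(i\)'s actions and
vanish elsewhere. We say that \(v\) is \emph{nonzero at \(I\)} if \(v_a\neq0\)
for some \(a\in A(I)\). For \(v\in T_b\), this is the same as being nonconstant
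on \(A(I)\). The derivative of \(\pi_b(x)\) in the direction \(v\in T_b\) is
\(\pi_b(x)v[x]\).

\paragraph{First-order conditions.}
Let \(\bar u_i(x)\) be player \(i\)'s expected payoff under \(b\), conditional
on reaching \(x\). At a decision node \(x\in I\), define
\[
d_i(x,a):=\pi_b(xa)\bigl(\bar u_i(xa)-\bar u_i(x)\bigr),\qquad a\in A(I).
\]
Then
\begin{equation}\label{eq:rows}
\sum_{a\in A(I)}d_i(x,a)=0 .
\end{equation}
For fixed \(b\), every array satisfying \eqref{eq:rows} comes from some game:
define \(\bar u_i\) forward from the root, keeping it constant across chance
moves. The derivative of \(U_i\) with respect to \(b\) is
\begin{equation}\label{eq:first}
DU_i(v)=\sum_z\pi_b(z)u_i(z)v[z]
=\sum_I\sum_{x\in I}\sum_{a\in A(I)}d_i(x,a)v_a .
\end{equation}

Let \(F(u,b)\in\R^m\) collect the derivatives of each \(U_i\) in player \(i\)'s
own probabilities. A Nash equilibrium satisfies \(F=0\) on its subform. By
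\eqref{eq:rows} and \eqref{eq:first}, the equation \(F=0\) says that
\begin{equation}\label{eq:columns}
\sum_{x\in I}d_{\iota(I)}(x,a)=0\qquad\text{for every }I\text{ and }a\in A(I).
\end{equation}
The linear map \(u\mapsto F(u,b)\) is onto, so
\[
E:=\{(u,b)\in\U\times B:F(u,b)=0\}
\]
is a vector bundle over \(B\) with \(\dim E=\dim\U\). We write \(E_b\subseteq\U\)
for its fiber.

\paragraph{Branches.}
A \emph{branch} is a \(C^1\) semialgebraic map \(u\mapsto b(u)\in B\), defined
on an open set of games, along which \(F=0\) and \(D_bF\) is nonsingular. Its
payoffs are \(c_i(u):=U_i(u,b(u))\). By the implicit function theorem, the
graph of a branch is open in \(E\). Rescaling a player's payoffs preserves the
equation \(F=0\). Hence, for \(s\) near \((1,\ldots,1)\),
\begin{equation}\label{eq:scaling}
c_i(s_1u_1,\ldots,s_nu_n)=s_ic_i(u).
\end{equation}

The next lemma is the generic finiteness theorem
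of~\cite{krepswilson,govindanwilson}, in the form we need.

\begin{lemma}[Finitely many branches]\label{lem:branches}
Apart from a negligible set, \(\U\) is a finite union of open semialgebraic
sets. On each of them, the Nash outcomes are the pairwise distinct outcomes of
finitely many branches.
\end{lemma}

\begin{proof}
For each subform, the critical points of the projection \(E\to\U\) are the
points where \(D_bF\) is singular. By Sard's theorem, the critical values are
negligible. The other fibers are discrete and semialgebraic, hence finite. Now
take a \(C^1\) cell decomposition of the graph of the Nash outcome
correspondence that is compatible with the supports of the outcomes. Discard
the critical values and the lower-dimensional cells in \(\U\).
\end{proof}

\section{No welfare ties}\label{sec:noties}

\subsection{The envelope identity}

Fix \(b\in B\) and let \(\Theta:=\R^n\times T_b\). An element
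\(\theta=(\lambda,w)\) consists of welfare weights \(\lambda\) and multipliers
\(w\) on the first-order conditions. Associate with it the functions on nodes
\[
\theta_i(x):=\lambda_i+w^i[x].
\]
The value \(\theta_i(x)\) depends only on the sequence of player \(i\)'s
actions before \(x\). In particular, it is constant on each information set of
player \(i\). For \(u\in E_b\), define a bilinear form on \(\Theta\times T_b\)
by
\[
Q_u(\theta,v):=\sum_i\bigl(\lambda_i\,DU_i(v)+D^2U_i(w^i,v)\bigr).
\]
Its restriction to \(\lambda=0\) represents the Jacobian \(D_bF(u,b)\).

\begin{lemma}[Envelope identity]\label{lem:envelope}
Let \((u,b)\) lie on a branch. For each \(\lambda\in\R^n\), there is a unique
\(\theta=(\lambda,w)\) with \(Q_u(\theta,\,\cdot\,)=0\). At every node \(x\) of
the subform,
\begin{equation}\label{eq:envelope}
\partial_{i,x}\sum_k\lambda_kc_k=\pi_b(x)\theta_i(x).
\end{equation}
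In particular, if \(x\) belongs to a player other than \(i\), then
\begin{equation}\label{eq:roy}
\partial_{i,xa}\,c_k=b_a\,\partial_{i,x}\,c_k
\end{equation}
for every \(k\) and every action \(a\) available at \(x\) in the original tree,
where \(b_a=0\) for deleted actions.
\end{lemma}

\begin{proof}
Existence and uniqueness of \(w\) follow from nonsingularity of \(D_bF\).
Perturb \(u\) in a direction \(h\), and let \(v\in T_b\) be the response of the
branch. Differentiating the payoffs and the first-order conditions gives
\begin{align*}
\sum_i\lambda_i\dot c_i
&=\sum_i\lambda_i\Bigl(DU_i(v)+\sum_z\pi_b(z)h_i(z)\Bigr),\\
0&=\sum_i\Bigl(D^2U_i(w^i,v)+\sum_z\pi_b(z)h_i(z)w^i[z]\Bigr).
\end{align*}
Adding these equations and using \(Q_u(\theta,v)=0\) yields
\[
\sum_i\lambda_i\dot c_i=\sum_i\sum_z\pi_b(z)\theta_i(z)h_i(z).
\]
Since \(w\in T_b\), the function \(\theta_i\) is a martingale along play. So the
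sum of \(\pi_b(z)\theta_i(z)\) over the terminal nodes following \(x\) is
\(\pi_b(x)\theta_i(x)\), which is \eqref{eq:envelope}. If \(x\) belongs to
another player, then \(\theta_i(xa)=\theta_i(x)\), and \eqref{eq:roy} follows.
For a deleted action, both sides of \eqref{eq:roy} are zero.
\end{proof}

\begin{lemma}[Rank-one generators]\label{lem:generators}
The linear space \(\{Q_u:u\in E_b\}\) is spanned by the forms
\[
\theta_i(x)\,(v_a-v_{a'})
\qquad\text{and}\qquad
(w_a-w_{a'})\,\bigl(v[x]-v[x']\bigr),
\]
where \(I\) is an information set, \(x,x'\in I\), \(a,a'\in A(I)\), and
\(i\neq\iota(I)\).
\end{lemma}

\begin{proof}
By perfect recall, a path meets each information set at most once. The second
derivative of \(\pi_b(z)\) in the directions \(w^i\) and \(v\) is therefore
\(\pi_b(z)\sum w^i_av_{a'}\), summed over ordered pairs of distinct actions on
the path to \(z\). Group the terms according to the node at which the later
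action is taken. Since \(v,w^i\in T_b\), this gives
\[
D^2U_i(w^i,v)=\sum_I\sum_{x\in I}\sum_{a\in A(I)}
d_i(x,a)\bigl(w^i[x]\,v_a+w^i_a\,v[x]\bigr).
\]
Add \(\lambda_i\) times \eqref{eq:first} and sum over \(i\). When
\(i=\iota(I)\), the terms \(d_i(x,a)\theta_i(x)v_a\) sum to zero over
\(x\in I\) by \eqref{eq:columns}. Thus
\[
Q_u(\theta,v)=\sum_I\sum_{x\in I}\sum_{a\in A(I)}
\Bigl(d_{\iota(I)}(x,a)\,w_a\,v[x]
+\sum_{i\neq\iota(I)}d_i(x,a)\,\theta_i(x)\,v_a\Bigr).
\]
The only restrictions on the arrays \(d_i\) are \eqref{eq:rows} and
\eqref{eq:columns}. On \(I\times A(I)\), a non-owner's array is an arbitrary
matrix with zero row sums. The owner's array is an arbitrary matrix with zero
row and column sums. These give the two families of generators.
\end{proof}

\subsection{Blocks of zeros}

Call a pair of linear subspaces \(C\subseteq\Theta\) and \(V\subseteq T_b\) a
\emph{zero block} if \(Q_u\) vanishes on \(C\times V\) for every \(u\in E_b\).
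By Lemma~\ref{lem:generators}, this holds exactly when each information set
\(I\) satisfies the following two conditions.
\begin{itemize}
\item[(Z1)] If some \(v\in V\) is nonzero at \(I\), then \(\theta_i=0\) on
\(I\) for all \(\theta\in C\) and all \(i\neq\iota(I)\).
\item[(Z2)] If some \((\lambda,w)\in C\) has \(w\) nonzero at \(I\), then
\(v[\,\cdot\,]\) is constant on \(I\) for all \(v\in V\).
\end{itemize}
Constancy of \(v[\,\cdot\,]\) on \(I\) means that the change \(v\) leaves
beliefs at \(I\) unchanged to first order.

For collections \(\Acal\) and \(\Kcal\) of information sets, define
\[
L(\Acal,\Kcal):=\{v\in\R^A:\ v\text{ is zero at each }I\notin\Acal,\
v[\,\cdot\,]\text{ is constant on each }I\in\Kcal\}.
\]
This space does not depend on \(b\). Call \(b\) \emph{general} if, for every
such space \(L\) and every node \(x\), the dimensions of
\[
L\cap T_{b'}\qquad\text{and}\qquad\{v\in L\cap T_{b'}:v[x]=0\}
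\]
are constant for \(b'\) near \(b\). These are finitely many upper
semicontinuous functions of \(b'\) with nonnegative integer values. General
profiles are therefore dense in \(B\).

\begin{lemma}[Normalization]\label{lem:normalization}
Let \(b\) be general, \(L=L(\Acal,\Kcal)\), and \(V=L\cap T_b\). Suppose that
for each \(I\in\Acal\), some element of \(V\) is nonzero at \(I\).
\begin{itemize}
\item[(a)] The map \(N_b:L\to\R^{\Acal}\) given by
\(N_bv:=\bigl(\sum_{a\in A(I)}b_av_a\bigr)_{I\in\Acal}\) is onto.
\item[(b)] If \(v[x]=0\) for all \(v\in V\), then \(v[x]=0\) for all \(v\in L\).
\end{itemize}
\end{lemma}

\begin{proof}
A real vector space is not a finite union of proper subspaces. So some
\(v^0\in V\) is nonzero, hence nonconstant, at every \(I\in\Acal\). Given
\(y\in\R^{\Acal}\), we can therefore choose \(e\in\R^A\), with sum zero on each
\(A(I)\), such that \(N_ev^0=-y\). The spaces
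\(\ker N_{b+te}=L\cap T_{b+te}\) have constant dimension for small \(t\). Hence
there is a smooth curve \(v^t\in\ker N_{b+te}\) through \(v^0\). Its derivative
\(\dot v\in L\) at zero satisfies \(N_b\dot v=y\). This proves (a).

Under the hypothesis of (b), the two dimensions in the definition of a general
profile agree at \(b\), and hence near \(b\). Thus \(v^t[x]=0\) and
\(\dot v[x]=0\). Given \(v\in L\), take \(y=N_bv\). Then \(v-\dot v\in V\), so
\(v[x]=0\).
\end{proof}

Since \(\dim\Theta=m+n\), nonsingularity of the Jacobian immediately bounds the
total dimension of a zero block by \(m+n\). The next lemma improves this bound
to \(m+1\), and it is the core of the argument.

\begin{lemma}[Size of a zero block]\label{lem:block}
Let \(b\) be general, and suppose that \(D_bF(u,b)\) is nonsingular for some
\(u\in E_b\). Then every zero block \((C,V)\) with \(V\neq\{0\}\) satisfies
\[
\dim C+\dim V\leq m+1 .
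\]
\end{lemma}

\begin{proof}
Let \(\Acal\) consist of the information sets at which some \(v\in V\) is
nonzero. Let \(\Kcal\) consist of those on which \(v[\,\cdot\,]\) is constant
for every \(v\in V\). Put \(L:=L(\Acal,\Kcal)\). Enlarging \(V\) to
\(L\cap T_b\) changes neither \(\Acal\) nor \(\Kcal\), so it preserves (Z1) and
(Z2). We may thus assume that \(V=L\cap T_b\), and
Lemma~\ref{lem:normalization} applies.

Set \(\chi(x):=1\) if \(v[x]=0\) for every \(v\in V\), and \(\chi(x):=0\)
otherwise. Then \(\chi(o)=1\), and \(\chi\) vanishes somewhere because
\(V\neq\{0\}\). Along a path, \(\chi\) can change only at information sets in
\(\Acal\). If \(I\in\Kcal\) and \(a\in A(I)\), neither \(\chi(x)\) nor
\(\chi(xa)\) depends on the choice of \(x\in I\).

\medskip\noindent
\emph{Step 1: If \(I\notin\Kcal\), \(i=\iota(I)\), and \(\theta\in C\), then
\(\theta_i(x)=\theta_i(xa)=0\) for all \(x\in I\) and \(a\in A(I)\).}

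Write \(\theta=(\lambda,w)\). By (Z2), \(w\) is zero at \(I\), so it suffices to
show that \(\theta_i=0\) on \(I\). Suppose not. Let \(\sigma\) be the common
sequence of player \(i\)'s actions before \(I\), and regard \(\theta_i\) as a
function of the initial segments of \(\sigma\), including the empty one.

Suppose first that \(\theta_i\) vanishes on no initial segment. By (Z1), no path
to \(I\) meets an information set in \(\Acal\) owned by another player. Then
\(v[x]=\sum_{a\in\sigma}v_a\) for all \(x\in I\) and \(v\in V\). So
\(I\in\Kcal\), a contradiction.

Otherwise, take the longest initial segment on which \(\theta_i\) vanishes. It is
proper; let \(I'\) be the information set at which the next action of \(\sigma\)
is taken. Then \(w\) is nonzero at \(I'\), so \(I'\in\Kcal\) by (Z2). Every
path to \(I\) passes through \(I'\), and afterwards has \(\theta_i\neq0\). By
(Z1), after \(I'\) it meets no information set in \(\Acal\) owned by another
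player. Hence, for \(x\in I\) and \(v\in V\), the number \(v[x]\) is the
constant value of \(v[\,\cdot\,]\) on \(I'\) plus the sum of \(v_a\) over the
remaining actions of \(\sigma\). Again \(I\in\Kcal\), a contradiction.

\medskip\noindent
\emph{Step 2: Converting multipliers into changes of strategy.}

Fix \(\theta=(\lambda,w)\in C\), and consider how the product \(\chi\theta_i\)
changes along the edges of the tree.
\begin{itemize}
\item At a chance node, neither factor changes.
\item At another player's information set \(I\), the product does not change.
If \(I\in\Acal\), then \(\theta_i\) is zero before and after the move, by (Z1).
If \(I\notin\Acal\), neither factor changes.
\item At player \(i\)'s own information set \(I\), the change depends only on
the action taken. For \(I\in\Kcal\), this follows from perfect recall and the
properties of \(\chi\). For \(I\notin\Kcal\), the change is zero by Step~1.
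\end{itemize}
There is therefore a vector \(y=y(\theta)\in\R^A\), linear in \(\theta\), such
that
\begin{equation}\label{eq:y}
\chi(x)\theta_i(x)=\lambda_i+y^i[x]\qquad\text{for all }i\text{ and }x.
\end{equation}

At an information set \(I\notin\Acal\), we have \(y_a=\chi(x)w_a\) for every
\(x\in I\). Thus \(\sum_{a\in A(I)}b_ay_a=0\), and \(y\) is nonzero at such an
\(I\) only if \(\chi=1\) on \(I\). At the information sets in \(\Acal\), the
corresponding sums can be corrected using Lemma~\ref{lem:normalization}(a). We
obtain a linear map
\[
Y:C\to T_b\qquad\text{with}\qquad Y(\theta)-y(\theta)\in L .
\]

\medskip\noindent
\emph{Step 3: A zero block of the Jacobian.}

Define
\[
C':=\{\theta\in C:\chi\theta_i=0\text{ for all }i\},
\qquad V':=V+Y(C).
\]
We check that \((C',V')\) is a zero block.

Suppose that an element of \(V'\) is nonzero at \(I\). By Step~2, either
\(I\in\Acal\) or \(\chi=1\) on \(I\). In the first case, (Z1) is inherited from
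\((C,V)\). In the second, it follows from the definition of \(C'\).

Next, suppose that \((\lambda',w')\in C'\) has \(w'\) nonzero at \(I\). Then
\(I\in\Kcal\), so \(v[\,\cdot\,]\) is constant on \(I\) for all \(v\in L\). By
\eqref{eq:y}, condition (Z2) reduces to showing that \(\chi\sum_i\theta_i\) is
constant on \(I\) for each \(\theta\in C\). The function \(\chi\) is constant on
\(I\), and there is nothing to prove if it is zero there. If it is one, then
\(I\in\Acal\). Otherwise \(\chi\) would also be one at the immediate successors
of \(I\), and the definition of \(C'\) would force \(w'\) to be zero at \(I\).
Now (Z1) gives \(\chi\sum_i\theta_i=\theta_{\iota(I)}\) on \(I\), and this is
constant.

Since \(\chi(o)=1\), every element of \(C'\) has zero welfare weights. So
\((C',V')\) is a block of zeros of a nonsingular \(m\times m\) Jacobian. Hence
\begin{equation}\label{eq:small}
\dim C'+\dim V'\leq m .
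\end{equation}

\medskip\noindent
\emph{Step 4: Counting dimensions.}

Let \(C'':=Y^{-1}(V)\), so that
\[
\dim C+\dim V=\dim C''+\dim V'.
\]
Take \(\theta=(\lambda,w)\in C''\) with \(\sum_i\lambda_i=0\). Then
\(y=y(\theta)\) lies in \(L\). Where \(\chi(x)=1\),
Lemma~\ref{lem:normalization}(b) gives \(y[x]=0\). Where \(\chi(x)=0\), summing
\eqref{eq:y} over \(i\) gives \(y[x]=0\). Hence \(y=0\), and \eqref{eq:y} reads
\(\chi\theta_i=\lambda_i\) at every node. Since \(\chi\) vanishes somewhere,
each \(\lambda_i\) is zero, and so \(\theta\in C'\).

It follows that \(\dim C''\leq\dim C'+1\). Together with \eqref{eq:small}, this
proves the lemma.
\end{proof}

\subsection{Application to payoff ties}

The following theorem of Lov\'asz~\cite{lovasz} is a linear-algebraic form of
Edmonds's matroid intersection theorem.

\begin{theorem}[Spaces spanned by rank-one forms]\label{thm:lovasz}
Let \(X_1,X_2\) be finite-dimensional real vector spaces. Let \(\mathcal Q\) be
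a linear space of bilinear forms on \(X_1\times X_2\) that is spanned by forms
of rank at most one. If every form in \(\mathcal Q\) has rank at most \(r\),
then there are subspaces \(X_1'\subseteq X_1\) and \(X_2'\subseteq X_2\), with
codimensions summing to at most \(r\), such that every form in \(\mathcal Q\)
vanishes on \(X_1'\times X_2'\).
\end{theorem}

\begin{proposition}[A bonus cannot leave two payoffs unchanged]\label{prop:bonus}
Fix a branch, a node \(x\) of its subform, and two distinct players \(i,k\).
There is no nonempty open set of games on which
\[
\partial_{i,x}\,c_i=\partial_{i,x}\,c_k=0 .
\]
\end{proposition}

\begin{proof}
Suppose that \(O\) is such a set. The graph of the branch over \(O\) is open in
the vector bundle \(E\). Its projection to \(B\) is therefore open, and contains
a general profile \(b\). Moreover, \(O_b:=\{u\in O:b(u)=b\}\) is a nonempty open
subset of the linear space \(E_b\).

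Let \(\Theta_{ik}\subseteq\Theta\) be the subspace on which \(\lambda_j=0\) for
\(j\notin\{i,k\}\). It has dimension \(m+2\). On
\(\Theta_{ik}\times(T_b\times\R)\), consider the linear space of forms
\begin{equation}\label{eq:bordered}
\bigl(\theta,(v,t)\bigr)\longmapsto Q_u(\theta,v)+s\,\theta_i(x)\,t,
\qquad u\in E_b,\quad s\in\R .
\end{equation}
By Lemma~\ref{lem:generators}, it is spanned by forms of rank at most one.

For \(u\in O_b\), Lemma~\ref{lem:envelope} provides a two-dimensional space of
\(\theta\in\Theta_{ik}\) with \(Q_u(\theta,\,\cdot\,)=0\). By
\eqref{eq:envelope}, all of them have \(\theta_i(x)=0\). So \eqref{eq:bordered}
has rank at most \(m\) for \((u,s)\in O_b\times\R\). Since its minors are
polynomials in \((u,s)\), the same bound holds on all of \(E_b\times\R\).

By Theorem~\ref{thm:lovasz}, all these forms vanish on a product of subspaces
\(C\times V^+\) with
\[
\dim C+\dim V^+\geq(m+2)+(m+1)-m=m+3 .
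\]
Let \(V:=\{v:(v,0)\in V^+\}\). Then \((C,V)\) is a zero block with
\(\dim C+\dim V\geq m+2\).

It remains to see that \(V\neq\{0\}\). Otherwise \(C=\Theta_{ik}\), and \(V^+\)
contains a vector with \(t\neq0\). Taking \(u=0\) and \(s=1\) would then give
\(\theta_i(x)=0\) on all of \(\Theta_{ik}\). This fails for \(\lambda_i=1\) and
\(w=0\). So \(V\neq\{0\}\), contrary to Lemma~\ref{lem:block}.
\end{proof}

\begin{theorem}[At most one player is indifferent]\label{thm:main}
Fix a finite extensive form with perfect recall and \(n\geq2\) players. For all
\(u\in\U\) outside a negligible set, any two distinct Nash outcomes
\(\pi,\pi'\) satisfy
\[
\sum_{z\in Z}\pi(z)u_i(z)\neq\sum_{z\in Z}\pi'(z)u_i(z)
\]
for at least \(n-1\) players \(i\).
\end{theorem}

\begin{proof}
The set of games for which the conclusion fails is semialgebraic. Suppose that
it is not negligible. By Lemma~\ref{lem:branches}, there is an open set of games
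carrying two branches \(b,b'\), possibly on different subforms, whose outcomes
differ but whose payoffs agree for two fixed players.

Choose a game in this set and a node closest to the root whose probabilities
under the two branches differ. Its parent \(x\) is a decision node reached by
both, and it has an action \(a\) with \(b_a\neq b'_a\). Shrink the open set so
that this inequality persists.

At least one of the two indifferent players does not own \(x\). Call that player
\(i\), and call the other \(k\). For \(j\in\{i,k\}\), the functions \(c_j\) and
\(c_j'\) coincide. Applying \eqref{eq:roy} to both branches gives
\[
(b_a-b'_a)\,\partial_{i,x}\,c_j=0 .
\]
Thus \(\partial_{i,x}c_i=\partial_{i,x}c_k=0\) on an open set, contrary to
Proposition~\ref{prop:bonus}.
\end{proof}

\begin{corollary}[No weighted welfare ties]\label{cor:welfare}
Fix \(\lambda\in\R^n\) with at least two nonzero entries. Typically, distinct
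Nash outcomes have distinct values of \(\sum_i\lambda_iU_i\). In particular,
utilitarian welfare typically selects exactly one outcome from every nonempty
refinement of Nash equilibrium.
\end{corollary}

\begin{proof}
Suppose that two branches from Lemma~\ref{lem:branches} satisfy
\(\sum_i\lambda_i(c_i-c_i')=0\) on an open set. By \eqref{eq:scaling}, each term
\(\lambda_i(c_i-c_i')\) vanishes there. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Sharpness]
Appendix~\ref{app:examples} exhibits an open set of games in which one player is
indifferent between two Nash outcomes. So \(n-1\) cannot be replaced by \(n\) in
Theorem~\ref{thm:main}, and one nonzero weight does not suffice in
Corollary~\ref{cor:welfare}.
\end{remark}

\begin{remark}[Scope]
The theorem separates outcomes, and says nothing about behavior off the
equilibrium path. Payoffs vary freely across terminal nodes. Classes that impose
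equalities among them, such as cheap-talk games, are not covered.
\end{remark}

\section{Generalizations}\label{sec:generalizations}

\subsection{Payoff aggregators}

\begin{proposition}[No ties for monotone aggregators]\label{prop:aggregator}
Let \(H:\R^n\to\R\) be continuous and strictly increasing in each of two
coordinates \(i\neq k\). On an open dense subset of \(\U\) of full measure,
distinct Nash outcomes have distinct values of \(H(U_1,\ldots,U_n)\).
\end{proposition}

\begin{proof}
Let \(\mathcal G\) be an open set with negligible complement on which the
conclusions of Lemma~\ref{lem:branches} and Theorem~\ref{thm:main} hold. The
games in \(\mathcal G\) without \(H\)-ties form an open set. It therefore
suffices to show that the set of games with \(H\)-ties is null. This set is
\(\sigma\)-compact, hence Borel.

Let \(g\) range over the four-parameter family of positive affine
transformations of \(u_i\) and \(u_k\). These leave equilibria unchanged. Fix
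\(u\in\mathcal G\) and two of its Nash outcomes. They give different payoffs to
\(i\) or to \(k\), say to \(i\). Then player \(i\)'s two transformed payoffs are
linear coordinates on the set of transformations of \(u_i\). Given the first
coordinate and the transformation of \(u_k\), at most one value of the second
produces an \(H\)-tie.

Hence, for each \(u\in\mathcal G\), the game \(gu\) has no \(H\)-ties for almost
every \(g\). By Fubini's theorem, some \(g\) has this property for almost every
\(u\). Since \(g\) is an invertible affine map of \(\U\), the claim follows.
\end{proof}

\subsection{Recovering play from welfare}

Utilitarian welfare determines the equilibrium path through one formula, common
to all equilibria and all supports.

\begin{proposition}[A rational formula for play]\label{prop:rational}
For each extensive form as in Theorem~\ref{thm:main}, there is a polynomial
\(R\) on \(\U\times\R\) for which the following holds typically. Let \(b\) be a
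Nash equilibrium of \(u\) with utilitarian welfare \(\omega\). Let \(x\) be a
decision node that it reaches, and let \(i\) be any player who does not own
\(x\). Then \(R(u,\omega)=0\), \(\partial_{i,x}R(u,\omega)\neq0\), and
\[
b_a=\frac{\partial_{i,xa}R(u,\omega)}{\partial_{i,x}R(u,\omega)}
\qquad\text{for every action }a\text{ at }x .
\]
\end{proposition}

\begin{proof}
For each branch in Lemma~\ref{lem:branches}, the function \(W:=\sum_jc_j\) is
semialgebraic. Its graph therefore lies in the zero set of a nonzero polynomial.
Let \(R\) be the squarefree part of the product of these polynomials. Outside
the zero sets of its leading coefficient and its discriminant in \(\omega\), all
roots of \(R(u,\,\cdot\,)\) are simple. Differentiating \(R(u,W(u))=0\) then
shows that the gradient of \(R\) in \(u\) is a nonzero multiple of that of
\(W\).

By \eqref{eq:roy}, it remains to show that \(\partial_{i,x}W\) is typically
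nonzero. Otherwise it vanishes on an open set. Summing \eqref{eq:scaling} over
the players and differentiating gives \(\sum_js_j\partial_{i,x}c_j=0\) there,
for all \(s\) near \((1,\ldots,1)\). So every \(\partial_{i,x}c_j\) vanishes,
contrary to Proposition~\ref{prop:bonus}.
\end{proof}

\section{Mediated play}\label{sec:mediated}

We now leave extensive forms. Let \(M\) be a compact convex set of
\emph{mechanisms} in a locally convex space. Let \(\Aff(M)\) be the space of
continuous affine functions on \(M\), with the supremum norm. Player \(i\) has a
payoff \(u_i\in\Aff(M)\) and a set \(\Phi_i\) of \emph{deviations}, each a
continuous affine map from \(M\) into itself. The incentive-compatible
mechanisms are
\[
\IC(u):=\{\mu\in M:u_i(\mu)\geq u_i(\phi\mu)
\text{ for all }i\text{ and }\phi\in\Phi_i\}.
\]
A mechanism in \(\IC(u)\) is \emph{efficient} if no mechanism in \(\IC(u)\) is
strictly better for every player. This includes every Pareto-optimal element of
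\(\IC(u)\).

Changing a payoff changes both the objective and the constraints. The next lemma
finds a change whose combined effect on the Lagrangian is prescribed. The size of
that change is bounded independently of the multipliers.

\begin{lemma}[Invariant perturbations]\label{lem:resolvent}
Suppose that \(\IC(u)\neq\emptyset\). Let \(\lambda\in[0,\infty)^n\) have
\(\lambda_k>0\), and let \(\Omega\) be the maximum of \(\sum_i\lambda_iu_i\) on
\(\IC(u)\). Let \(P\subseteq\Aff(M)\) be a finite-dimensional subspace that is
invariant under composition with \(\Phi_k\). For every \(f\in P\) and
\(\varepsilon>0\), there are \(h\in P\) with \(\|h\|\leq\|f\|/\lambda_k\) and
\(K<\infty\) such that
\[
\sum_i\lambda_iu'_i(\mu)\leq\Omega+\varepsilon+tf(\mu)+K\|u'-(u+th)\|
\]
for all \(t\in\R\), \(u'\in\Aff(M)^n\), and \(\mu\in\IC(u')\). Here \(th\) is
added to player \(k\)'s payoff only.
\end{lemma}

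\begin{proof}
By compactness, finitely many incentive constraints already exclude all
mechanisms with \(\sum_i\lambda_iu_i\geq\Omega+\varepsilon\). Map \(M\) into
Euclidean space by the objective and the slacks in these constraints. The image
is compact and convex. Strictly separate it from the product of
\([\Omega+\varepsilon,\infty)\) with the nonnegative orthant. The separating
coefficients are nonnegative, and the one on the objective is positive because
\(\IC(u)\neq\emptyset\). We obtain finitely many multipliers
\(\alpha_{i\phi}\geq0\) such that
\[
\sum_iS_iu_i\leq\Omega+\varepsilon\ \text{ on }M,
\qquad\text{where}\quad
S_ig:=\lambda_ig+\sum_\phi\alpha_{i\phi}(g-g\circ\phi).
\]
Deviations map \(M\) into itself, so \(\|g\circ\phi\|\leq\|g\|\). It follows
that \(\|S_kg\|\geq\lambda_k\|g\|\). Thus \(S_k\) is invertible on \(P\), and
\(h:=S_k^{-1}f\) satisfies the required bound. For \(\mu\in\IC(u')\), we have
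\(\sum_i\lambda_iu_i'(\mu)\leq\sum_i(S_iu_i')(\mu)\). The claim follows because
the operators \(S_i\) are linear and bounded.
\end{proof}

\subsection{Finite mechanisms}

\begin{theorem}[No ties among efficient mechanisms]\label{thm:mechanisms}
Let \(M\) be a polytope and let each \(\Phi_i\) be finite.
\begin{itemize}
\item[(a)] Typically in \(\Aff(M)^n\), distinct efficient mechanisms have
distinct payoff vectors.
\item[(b)] For each fixed nonzero \(\lambda\in[0,\infty)^n\), the function
\(\sum_i\lambda_iu_i\) typically has at most one maximizer in \(\IC(u)\).
\end{itemize}
\end{theorem}

\begin{proof}
Each exceptional set is semialgebraic. If one is not negligible, there are
\(C^1\) selections \(\mu(\cdot)\neq\mu'(\cdot)\) of a violating pair on an open
set. Fix \(u\) in that set. In case (a), convexity and efficiency provide a
nonzero \(\lambda\geq0\) for which \(\mu(u)\) maximizes \(\sum_i\lambda_iu_i\)
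on \(\IC(u)\). In both cases, the function
\[
G(u'):=\sum_i\lambda_iu_i'(\mu(u'))=\sum_i\lambda_iu_i'(\mu'(u'))
\]
is \(C^1\) near \(u\), and \(G(u)=\Omega\).

Choose an affine \(f\) with \(f(\mu(u))=-1\) and \(f(\mu'(u))=1\). For small
\(t>0\), apply Lemma~\ref{lem:resolvent} with \(P=\Aff(M)\) and
\(\varepsilon=t^2\). This gives uniformly bounded directions \(h_t\). Using
\(\mu(\cdot)\) at \(u+th_t\) and \(\mu'(\cdot)\) at \(u-th_t\), we obtain
\[
G(u+th_t)+G(u-th_t)-2G(u)\leq-2t+o(t).
\]
Differentiability of \(G\) makes the left side \(o(t)\), a contradiction.
\end{proof}

The exceptional set in (a) involves no welfare criterion. Outside it, every rule
that selects an efficient payoff vector also selects a unique mechanism.

\begin{corollary}[Correlation and communication]\label{cor:correlated}
The conclusions of Theorem~\ref{thm:mechanisms} hold, typically in the space of
payoff arrays, for:
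\begin{itemize}
\item[(i)] correlated equilibria, and coarse correlated equilibria, of finite
normal-form games;
\item[(ii)] honest and obedient mechanisms in the sense of
Myerson~\cite{myerson82}, with finitely many types and decisions and a fixed
full-support prior, where payoffs depend freely on types and decisions and are
evaluated ex ante.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), let \(M\) be the simplex of distributions on action profiles. A
deviation applies a map to player \(i\)'s recommended action. In the coarse
case, only constant maps are allowed.

For (ii), a mechanism assigns to each type profile \(\tau\) a distribution over
profiles \((a_0,a_1,\ldots,a_n)\), consisting of a public decision and private
actions. A deviation reports \(\rho(\tau_i)\) and replaces the recommendation
\(a_i\) by \(\delta(\tau_i,a_i)\). The resulting conditional distribution of
decisions given true types is again a mechanism, and it depends affinely on the
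original one.

In each case, the linear map from payoff arrays to \(\Aff(M)^n\) is onto. In
(ii), this uses full support. Preimages of negligible sets are therefore
negligible.
\end{proof}

\subsection{Smooth games}

With a continuum of actions, smooth selections are no longer available. For
coarse correlated equilibria, a minimization argument replaces them.

\begin{theorem}[Unique optimal coarse correlated equilibrium]\label{thm:smooth}
Let the action sets \(X_1,\ldots,X_n\) be compact cubes, let \(X:=\prod_iX_i\),
and let \(r\in\{0,1,\ldots,\infty\}\). For a residual set of games in
\(C^r(X)^n\), exactly one coarse correlated equilibrium maximizes utilitarian
welfare.
\end{theorem}

\begin{proof}
Let \(M\) be the set of probability measures on \(X\), and identify functions
with their integrals. Let \(\Phi_i\) consist of the maps that replace coordinate
\(i\) by a constant. Then \(\IC(u)\) is the set of coarse correlated equilibria.
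It is compact, and it is nonempty because mixed Nash equilibria
exist~\cite{glicksberg}. Write \(\Omega(u)\) for its maximal welfare.

For a polynomial \(f\) with rational coefficients, let \(\mathcal B_f\) be the
set of games having maximizers \(\mu,\mu'\) with \(f(\mu)<-1\) and
\(f(\mu')>1\). Polynomials separate measures, so these countably many sets cover
all games with several maximizers. We show that each is nowhere dense.

Suppose that \(\mathcal B_f\) is dense in a nonempty open set \(O\). On \(O\),
define
\[
\underline\Omega(u):=\liminf_{v\to u,\ v\in\mathcal B_f}\Omega(v).
\]
This function is lower semicontinuous and locally bounded. Let \(P\) be the space
of polynomials of degree at most \(\deg f\), regarded as perturbations of player
\(1\)'s payoff. It is invariant under \(\Phi_1\).

Fix \(u\in O\) and a small \(t>0\). Apply Lemma~\ref{lem:resolvent} at a game
\(v\in\mathcal B_f\) near \(u\), with unit weights and \(k=1\). Approach
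\(v+th\) through \(\mathcal B_f\) using maximizers with \(f<-1\), and approach
\(v-th\) using maximizers with \(f>1\). This gives
\[
\underline\Omega(v\pm th)\leq\Omega(v)+\varepsilon-t .
\]
Let \(\varepsilon\to0\) and \(v\to u\), with \(\Omega(v)\to\underline\Omega(u)\).
Along a subsequence, the directions \(h\) converge in \(P\). By lower
semicontinuity, some \(h\in P\) with \(\|h\|\leq\|f\|\) satisfies
\begin{equation}\label{eq:kink}
\underline\Omega(u+th)+\underline\Omega(u-th)\leq2\underline\Omega(u)-2t .
\end{equation}

Now fix \(u^0\in O\) and a Euclidean norm \(|\cdot|\) on \(P\). For large \(N\),
the function \(p\mapsto\underline\Omega(u^0+p)+N|p|^2\) attains its minimum over
a small closed ball at an interior point \(p\). At \(u=u^0+p\), the left side of
\eqref{eq:kink} is at least \(2\underline\Omega(u)-2Nt^2|h|^2\) for small \(t\).
This contradicts \eqref{eq:kink} as \(t\to0\).
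\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:smooth} asserts topological genericity only. It does not cover
correlated equilibria of smooth games, because spaces of polynomials are not
invariant under arbitrary changes of the recommended action.
\end{remark}

\appendix
\section{Two robust ties}\label{app:examples}

\begin{proposition}[One player can be indifferent]
There is a three-player extensive form with perfect recall and a nonempty open
set of games on it, each having two distinct Nash outcomes that give player
\(2\) the same payoff.
\end{proposition}

\begin{proof}
Player \(1\) privately chooses Heads or Tails. Player \(2\) then chooses In or
Out, and Out ends the game. After In, a public fair coin selects one of two
continuations. In the first, player \(3\) guesses player \(1\)'s choice. In the
second, players \(2\) and \(3\) simultaneously choose Left or Right.

Start from the following payoffs. Tails gives player \(1\) zero, while Heads
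gives her \(1\) after Out and \(-1\) after In. Out gives players \(2\) and \(3\)
zero. In the first continuation, player \(3\) receives \(1\) for a correct guess
and \(0\) otherwise. Player \(2\) receives \(4\) if the guess is Heads and
\(-4\) if it is Tails. In the second continuation, both receive \(1\) if their
choices match and \(0\) otherwise.

Let \(q\), \(p\), and \(r\) be the probabilities of Heads, In, and the guess
Heads. Prescribe either (Left, Left) or (Right, Right) in the second
continuation. These choices remain strictly optimal there in all nearby games.
Player \(3\)'s indifference between guesses is an affine equation in \(q\)
alone. Given \(q\), player \(2\)'s indifference is affine in \(r\). Given \(q\)
and \(r\), player \(1\)'s indifference is affine in \(p\). At the starting
payoffs, these equations have nonzero slopes and the solution
\((q,r,p)=(1/2,\,3/8,\,1/2)\).

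Every nearby game therefore has an equilibrium for each of the two
prescriptions. The two outcomes differ, but they have the same \(q\). In both,
player \(2\) receives the expected payoff of Out, which depends on strategies
only through \(q\).
\end{proof}

\begin{proposition}[Efficiency cannot be dropped]
On a nonempty open set of \(3\times3\) games, there is a continuum of
welfare-minimizing coarse correlated equilibria, all with the same payoff
vector.
\end{proposition}

\begin{proof}
Index actions modulo \(3\), and start from
\(u_1(a,a')=\mathbf 1\{a'=a\}\) and \(u_2(a,a')=\mathbf 1\{a'=a+1\}\). Each
player's minmax value is \(1/3\), and only the uniform strategy of the opponent
attains it. In a nearby game, the minmax values are near \(1/3\), and the
strategies that impose them are near uniform.

Consider distributions whose marginals are a fixed pair of such strategies and
whose payoffs are the minmax values. Each is a coarse correlated equilibrium.
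Each also minimizes welfare, because every coarse correlated equilibrium gives
both players at least their minmax values.

These requirements are seven linear equations in nine probabilities. At the
starting game, the uniform distribution solves them. The equations are
independent there. Indeed, the signed measures \(u_1-\frac13\) and
\(u_2-\frac13\) have zero marginals, and their payoff vectors are \((2,-1)\) and
\((-1,2)\). Every nearby game therefore has a two-dimensional set of strictly
positive solutions.
\end{proof}

\end{document}
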